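\documentclass[preprint,3p,times,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\pb}{\mathscr P}
\newcommand{\La}{\Lambda}
\newcommand{\veps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\def\d{\mathrm d}
\def\S{\mathscr S}

\begin{document}
\begin{frontmatter}

\title{An effective HJB equation for continuous-time Markov decision processes with observation delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies finite-horizon continuous-time Markov decision processes in which the state is seen only after a delay $r$. The state space is countable, the action space is compact, the rates and costs are bounded and continuous in the action, and the running cost is uniformly $C^{1,1}$ in time. We prove that the optimal value over all history-dependent delayed controls lies within $Cr^{4/3}$ of the solution of an undelayed Hamilton--Jacobi--Bellman (HJB) equation, in which the delay appears as a convex penalty on the action distribution. The constant depends only on the horizon and the bounds on the data, and for such a constant the exponent is optimal. The exact first-order cost of delay follows, with no uniqueness assumption on optimal actions. The penalty is explicit for two actions and for symmetric ties. For routing to identical exponential servers, and for nondegenerate finite models with a budget over a long horizon, we obtain explicit controls that are optimal to first order in $r$. For routing, and for an open set of budget models, these controls oscillate on the time scale of the delay and strictly outperform stationary randomization.
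\end{abstract}

\end{frontmatter}

\section{Introduction}

\noindent Continuous-time Markov decision processes (CTMDPs) are a standard model for controlled queues and populations; see the monograph \cite{GH}. If the current state is observed, the finite-horizon problem is solved by a differential-difference HJB equation \cite{Pl,GHH}. In practice it takes time to measure the state and to apply a decision, and the system may jump in the meantime. One would like to know how much this costs and how the controller should respond.

With this motivation, Liao and Shao \cite{LS} studied controls of the form $h(t,\La_t,\La_{t-r},\ldots,\La_{t-mr})$, and pointed to controls that use only $\La_{t-r}$ as natural in applications. Their class allows the use of the current state $\La_t$, so the delay does not appear in their HJB equation. Here we remove the current state: the action at time $t$ may depend on the whole path up to time $t-r$, and on nothing later.

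In discrete time, such a problem becomes Markovian once the actions of the last delay period are added to the state \cite{AN,KE}. Derman et al.\ \cite{DDM} showed that stationary policies can be suboptimal under delay, and Liotet et al.\ \cite{LMBR} bounded the loss in Lipschitz models. In continuous time the enlarged state is infinite-dimensional; for diffusions, Saporito and Zhang \cite{SZ} derived a master equation. Routing with delayed queue lengths has been studied in \cite{KK,Mi}, among others, and Lipshutz \cite{Li} posed load balancing with delayed information as an open problem.

The closest work to ours is that of Zhong and Ouyang \cite{ZO}. They consider finite-state risk-sensitive models in which the state is observed exactly on a time grid and the action is frozen between grid points. They identify the first-order loss by an auxiliary Bellman equation that minimizes over the tied optimal actions. In their problem the information is complete at every grid point, so ordinary dynamic programming applies. Under a delay there are no such times. Each action interacts with all actions of the preceding $r$ time units, and these windows overlap. We treat this interaction by a cell problem, in the spirit of homogenization \cite{LPV}. The main contributions, under assumptions (H1) and (H2) below, are as follows.

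(i) The delayed problem is equivalent, up to an error $Cr^{4/3}$, to an undelayed problem on the original state space with running cost $f+rL$. Here $L$ is a convex function of the action distribution (Theorem \ref{t-main}). The constant does not depend on the number of states or actions, or on any gap between actions. The exponent $4/3$ is optimal for an estimate with this uniformity.

(ii) For every fixed model and initial state, the value equals $V+rW+o(r)$, where $W$ is the unique solution of a second HJB equation (Theorem \ref{t-first}).

(iii) We compute $L$ for two actions and for symmetric ties (Theorem \ref{t-cell}). This rests on an extremal inequality of Antoniuk and Reiher \cite{AR}, which arose in random graph theory. When an interaction coefficient $\kappa$ is positive, the cell problem for two actions is solved by alternating pulses whose lengths, in real time, satisfy
\[
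\ell_a^2+\ell_b^2=r^2 .
\]

(iv) For routing to identical exponential servers, it is optimal to first order to cycle through the $k$ queues reported shortest, in slots of length $r/\sqrt{1+(k-1)^2}$. Every feedback rule that does not depend on $r$ loses strictly more at first order (Theorem \ref{t-jsq}). For nondegenerate finite models with one budget constraint and a long horizon, we find the first-order cost of delay and show that stationary randomized controls miss it whenever $\kappa\ne0$ (Theorem \ref{t-budget}).

Section 2 gives the model and defines $L$. Section 3 derives the effective equation, and Section 4 the first-order expansion. Section 5 solves the cell problem in the two cases just mentioned. Sections 6 and 7 treat routing and budgets. The Appendix shows that the exponent $4/3$ cannot be improved.

\section{Formulation and assumptions}

\noindent Let $\S$ be a countable set and $U$ a compact metric space. The set $\pb(U)$ of probability measures on $U$ is compact under the Wasserstein distance $W_1$. Functions of actions are extended to $\pb(U)$ by integration, in each action variable separately. We write $\|\cdot\|$ for the supremum norm.

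Under action $a$ the process jumps from $i$ to $j\ne i$ at rate $q_{ij}(a)\ge0$, and
\[
Q^aw(i)=\sum_{j\ne i}q_{ij}(a)\big(w(j)-w(i)\big).
\]
The horizon is $T$, the running cost is $f(t,i,a)$, and the terminal cost is $g(i)$.

\medskip
\noindent\textbf{Assumptions}:
\begin{itemize}
\item[(H1)] The functions $q_{ij}$ and $q_i=\sum_{j\ne i}q_{ij}$ are continuous on $U$, and $q_i\le M$ for all $i$.
\item[(H2)] The function $f$ is continuous in $a$ and differentiable in $t$. Moreover $|f|,|g|,|\partial_tf|\le K$, and $\partial_tf$ is $K$-Lipschitz in $t$.
\end{itemize}
By Dini's theorem, each series $\sum_{j\neq i}q_{ij}(a)$ converges uniformly in $a$. Hence $Q^aw(i)$ is continuous in $a$ for bounded $w$, and
\begin{equation}\label{dini}
\sup_a|Q^aw_n(i)|\to0\quad\text{if $w_n\to0$ pointwise and boundedly.}
\end{equation}

Let $(\La_t)$ be the coordinate process on the space of right-continuous $\S$-valued paths with finitely many jumps in $[0,T]$. Fix a delay $r\in(0,1]$ and put $Y_t=\La_{(t-r)^+}$.

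\begin{definition}
A delayed control is a jointly measurable $\pb(U)$-valued process $(\mu_t)_{t\in[0,T]}$ such that $\mu_t$ depends only on $(\La_s)_{s\le(t-r)^+}$. The set of delayed controls is denoted by $\Pi_r$. A control of the form $\mu_t=h(t,Y_t)$ is called a feedback control. It is stationary if $h$ does not depend on $t$.
\end{definition}

We set $\mu_s=\mu_0$ for $s<0$. A delayed control is predictable. Together with an initial state $i$, it therefore determines a unique law under which $\La$ jumps to $j$ with intensity $q_{\La_{t-}j}(\mu_t)$; see \cite{Ja}. The expected number of jumps in an interval $I$ is at most $M|I|$. Define
\[
J(i,\mu)=\E\Big[\int_0^Tf(t,\La_t,\mu_t)\d t+g(\La_T)\Big],\qquad V_r(i)=\inf_{\mu\in\Pi_r}J(i,\mu).
\]
For $v\in C^1([0,T];\ell^\infty(\S))$ with $v(T)=g$, Dynkin's formula gives
\begin{equation}\label{dynkin}
J(i,\mu)-v(0,i)=\E\int_0^TG^v(t,\La_t,\mu_t)\d t,\qquad G^v:=f+Q^av+\partial_tv .
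\end{equation}

The value function $V(t,i)$ of the problem without delay solves (see \cite{Pl,GHH})
\begin{equation}\label{hjb}
-\partial_tV(t,i)=\min_{a\in U}\big\{f(t,i,a)+Q^aV(t,i)\big\},\qquad V(T)=g .
\end{equation}
This is an ordinary differential equation in $\ell^\infty(\S)$ whose right side is Lipschitz in $(t,V)$. Its solution is unique, and $\partial_tV$ is Lipschitz. Let
\[
A=G^V\ge0,\qquad U_0(t,i)=\{a:A(t,i,a)=0\}.
\]
Thus $A$ is the loss rate of an action, and $U_0(t,i)$ is the nonempty compact set of optimal actions. Put
\begin{equation}\label{B}
B_{t,i}(a,b)=\sum_{j\ne i}q_{ij}(a)\big(A(t,j,b)-A(t,i,b)\big).
\end{equation}
This kernel describes how an earlier action $a$ changes the loss rate of the present action $b$, through a jump that has not yet been seen. Both $A$ and $B$ are continuous in the actions. They are bounded and Lipschitz in $t$, with constants depending only on $M,K,T$.

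\begin{definition}
A pattern is a measurable periodic map $u:\R\to\pb(U)$, of any period. Let $\langle\cdot\rangle$ denote the mean over a period. For a continuous kernel $B$ on $U\times U$, the cell problem is
\begin{equation}\label{L}
L_B(\mu)=\inf\big\{\mathscr E_B(u):\langle u\rangle=\mu\big\},\qquad
\mathscr E_B(u)=\Big\langle\int_{x-1}^xB(u_y,u_x)\d y\Big\rangle .
\end{equation}
We write $L_{t,i}$ when $B=B_{t,i}$.
\end{definition}

Directly from the definition,
\[
|L_B|\le\|B\|,\quad |L_B-L_{B'}|\le\|B-B'\|,\quad L_B(\mu)\le B(\mu,\mu),\quad L_B(\delta_a)=B(a,a).
\]

\begin{lemma}\label{l-cont}
The function $L_B$ is continuous and convex on $\pb(U)$. It is Lipschitz if $U$ is finite.
\end{lemma}

\begin{proof}
For $\veps>0$ there is $C_\veps$ such that
\[
|B(a,b)-B(a',b')|\le\veps+C_\veps\big(\mathrm{dist}(a,a')+\mathrm{dist}(b,b')\big).
\]
If $U$ is finite, we may take $\veps=0$. Let $\mu(\d a)k(a,\d a')$ be an optimal coupling of $\mu$ and $\nu$. If $u$ has mean $\mu$, then $u'_x=\int u_x(\d a)k(a,\cdot)$ has mean $\nu$, and
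\[
|\mathscr E_B(u)-\mathscr E_B(u')|\le\veps+2C_\veps W_1(\mu,\nu).
\]
This proves both continuity statements.

Now let $u,u'$ be any two patterns and $\theta\in[0,1]$. Consider the pattern of period $n$ that follows $u$ on $[0,\theta n)$ and $u'$ on $[\theta n,n)$. As $n\to\infty$, its mean and its energy $\mathscr E_B$ tend to the corresponding convex combinations. Convexity follows by continuity.
\end{proof}

\section{The effective HJB equation}

\noindent Consider the equation
\begin{equation}\label{eff}
-\partial_tv(t,i)=\min_{\mu\in\pb(U)}\big\{f(t,i,\mu)+rL_{t,i}(\mu)+Q^\mu v(t,i)\big\},\qquad v(T)=g .
\end{equation}
It has the form studied in \cite{LS}, with a running cost that is nonlinear in $\mu$. Like \eqref{hjb}, it has a unique solution $v_r\in C^1([0,T];\ell^\infty(\S))$, and $\partial_tv_r$ is bounded and Lipschitz uniformly in $r$. By Gronwall's inequality,
\begin{equation}\label{close}
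\|v_r-V\|+\|\partial_tv_r-\partial_tV\|+\|G^{v_r}-A\|\le Cr .
\end{equation}

\begin{theorem}\label{t-main}
Assume $\mathrm{(H1)}$ and $\mathrm{(H2)}$. There is a constant $C$, depending only on $M,K,T$, such that
\[
\sup_{i\in\S}|V_r(i)-v_r(0,i)|\le Cr^{4/3},\qquad 0<r\le1 .
\]
For each $r$, some feedback control $\mu$ satisfies $J(i,\mu)\le v_r(0,i)+Cr^{4/3}$ for all $i$. Uniformly over the models with $M=T=1$ and $K=4\pi^2$, the error is not $o(r^{4/3})$.
\end{theorem}

We need two lemmas. The first replaces the hidden state $\La_t$ by the observed state $Y_t$. It is stated for a general $A$, for use in Section 7.

\begin{lemma}\label{l-delay}
Let $A$ and $G$ be measurable functions on $[0,T]\times\S\times U$ with $|A|\le C_1$ and $|G-A|\le C_1r$. Define $B$ by \eqref{B}. Then for every $\mu\in\Pi_r$,
\begin{equation}\label{delay}
\E\int_0^T\!G(t,\La_t,\mu_t)\d t
=\E\int_0^T\!\Big[G(t,Y_t,\mu_t)+\int_{t-r}^t\!B_{t,Y_t}(\mu_s,\mu_t)\d s\Big]\d t+O\big((1+T)r^2\big).
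\end{equation}
The implied constant depends only on $M$ and $C_1$. If $\mu_t=h(t,Y_t)$ with $h$ defined on $[-r,T]\times\S$, the same holds with $\mu_s$ replaced by $h(s,Y_t)$.
\end{lemma}

\begin{proof}
Fix $t$ and let $\tau=(t-r)^+$. The bounded random function $w=G(t,\cdot,\mu_t)$ is known at time $\tau$. Hence $w(j)-w(\La_{s-})$ is predictable for $s\in(\tau,t]$, and the compensation formula gives
\[
\E\,w(\La_t)=\E\Big[w(Y_t)+\int_\tau^tQ^{\mu_s}w(\La_s)\d s\Big].
\]
The integrand differs from $B_{t,\La_s}(\mu_s,\mu_t)$ by at most $2MC_1r$. Also $|B|\le2MC_1$ and $\p(\La_s\ne Y_t)\le Mr$. So replacing the integrand by $B_{t,Y_t}(\mu_s,\mu_t)$ costs $O(r^2)$. Extending the integral to $[t-r,t]$ costs $O(r)$, and only when $t<r$. Integration in $t$ gives \eqref{delay}.

For a feedback control, $\mu_s=h(s,Y_t)$ unless $s<0$ or $Y_s\ne Y_t$. The latter event has probability at most $Mr$, which proves the last assertion.
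\end{proof}

\begin{lemma}\label{l-cell}
Let $F$ and $B$ be continuous on $U$ and $U\times U$, and let $m=\min_\mu\{F(\mu)+rL_B(\mu)\}$. Put
\[
c(t,u)=F(u_t)+\int_{t-r}^tB(u_s,u_t)\d s .
\]
Then $m$ is the infimum of $\langle c(\cdot,u)\rangle$ over all patterns. Every measurable $u:[\alpha-r,\beta]\to\pb(U)$ satisfies
\[
\int_\alpha^\beta c(t,u)\d t\ge(\beta-\alpha)m-\|B\|r^2 .
\]
\end{lemma}

\begin{proof}
The first assertion is the change of variable $t=rx$. For the second, extend $u|_{[\alpha,\beta)}$ periodically. The resulting pattern has integral at least $(\beta-\alpha)m$. The change affects only pairs $(s,t)$ with $t-r\le s<\alpha\le t$, and these form a set of area at most $r^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-main}]
Constants depend only on $M,K,T$. Let $G=G^{v_r}$. For a state $j$, an interval $I\subset[0,T]$ and a measurable $u:[-r,T]\to\pb(U)$, set
\[
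R_j(u;I)=\int_I\Big[G(t,j,u_t)+\int_{t-r}^tB_{t,j}(u_s,u_t)\d s\Big]\d t .
\]
We shall prove that
\begin{equation}\label{R}
R_j(u;I)\ge-Cr^{4/3}\ \text{ for all $u$ and $I$},\qquad
R_j(u^j;I)\le Cr^{4/3}\ \text{ for some $u^j$ and all $I$}.
\end{equation}

\textbf{Step 1.} We first make the coefficients $C^{1,1}$ in time. Fix $j$ and define
\begin{gather*}
F_\tau(a)=f(\tau,j,a)+Q^av_r(\tau,j),\qquad
\tilde B_\tau=\frac1r\int_\tau^{\tau+r}B_{\xi\wedge T,j}\,\d\xi,\\
c(\tau;t,u)=F_\tau(u_t)+\int_{t-r}^t\tilde B_\tau(u_s,u_t)\d s,\qquad
m(\tau)=\inf_{u\text{ pattern}}\langle c(\tau;\cdot,u)\rangle .
\end{gather*}
Since $\|\tilde B_\tau-B_{\tau,j}\|\le Cr$, equation \eqref{eff} and Lemma \ref{l-cell} give $|m(\tau)+\partial_tv_r(\tau,j)|\le Cr^2$. Therefore
\begin{equation}\label{Rc}
R_j(u;I)=\int_I\big[c(t;t,u)-m(t)\big]\d t+O(r^2).
\end{equation}

The derivative $\partial_\tau\tilde B_\tau$ is bounded and $(C/r)$-Lipschitz, and it enters $c$ through an integral of length $r$. So $\partial_\tau c$ is bounded and $C$-Lipschitz in $\tau$, uniformly in $t$ and $u$. It follows that $m$ is $C$-Lipschitz and $m(\tau)-C\tau^2$ is concave. In particular, $m'$ has total variation at most $C$.

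Put $\ell=r^{2/3}$ and divide $I$ into at most $1+T/\ell$ cells of length at most $\ell$. On each cell, $m$ differs from an affine function by at most $\ell$ times the variation of $m'$ inside that cell. Hence the trapezoidal sum and the midpoint sum of $m$ both equal $\int_Im+O(\ell^2)$.

\textbf{Step 2.} We prove the lower bound in \eqref{R}. On a cell $[\alpha,\beta]$, linear interpolation in $\tau$ gives
\[
c(t;t,u)\ge\frac{\beta-t}{\beta-\alpha}\,c(\alpha;t,u)+\frac{t-\alpha}{\beta-\alpha}\,c(\beta;t,u)-C\ell^2 .
\]
By Fubini's theorem, the integral of the first two terms over the cell equals
\[
\frac1{\beta-\alpha}\int_\alpha^\beta\Big[\int_\alpha^\xi c(\alpha;t,u)\d t+\int_\xi^\beta c(\beta;t,u)\d t\Big]\d\xi .
\]
Each inner integral has constant coefficients. By Lemma \ref{l-cell}, the expression is at least
\[
\tfrac12(\beta-\alpha)\big(m(\alpha)+m(\beta)\big)-Cr^2 .
\]
Summing over the cells and using Step 1, we get $R_j(u;I)\ge-C(\ell^2+r^2/\ell)=-2Cr^{4/3}$.

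\textbf{Step 3.} We construct $u^j$. Take $I=[0,T]$, and let $[\alpha,\beta]$ be a cell with midpoint $\bar t$. Choose a pattern $u$ such that $\varphi(\tau)=\langle c(\tau;\cdot,u)\rangle$ satisfies $\varphi(\bar t)\le m(\bar t)+r^2$. Since $\varphi'$ is $C$-Lipschitz, the mean of $\int_\alpha^\beta c(t;t,u_{\cdot+\theta})\d t$ over the shift $\theta$ is
\[
\int_\alpha^\beta\varphi(t)\d t\le(\beta-\alpha)\big(m(\bar t)+r^2+C\ell^2\big).
\]
Some shift does at least as well as this mean. Let $u^j$ follow that shifted pattern on the cell, and define $u^j$ arbitrarily on $[-r,0)$.

As in Lemma \ref{l-cell}, joining the pieces costs at most $Cr^2$ per cell. Step 1 now gives $R_j(u^j;[0,T])\le Cr^{4/3}$. For a subinterval $I$, subtract the contributions of the two complementary intervals and apply Step 2 to them. This proves \eqref{R}.

\textbf{Step 4.} The process $Y$ divides $[0,T]$ into intervals on which it is constant, which we call sojourns. Their expected number is at most $1+MT$. By \eqref{dynkin}, \eqref{close} and Lemma \ref{l-delay},
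\[
J(i,\mu)-v_r(0,i)=\E\sum_{\text{sojourns }I}R_{Y_I}(\mu;I)+O(r^2),
\]
where $Y_I$ is the value of $Y$ on $I$. The lower bound in \eqref{R} holds path by path. Hence $J(i,\mu)\ge v_r(0,i)-Cr^{4/3}$ for every $\mu\in\Pi_r$.

For the feedback control $h(t,j)=u^j_t$, the last assertion of Lemma \ref{l-delay} lets us replace each summand by $R_{Y_I}(u^{Y_I};I)$. The upper bound in \eqref{R} then gives $J(i,\mu)\le v_r(0,i)+Cr^{4/3}$. The optimality of the exponent is proved in the Appendix.
\end{proof}

\section{The first-order cost of delay}

\noindent As $r\to0$, only the optimal actions of the undelayed problem remain in \eqref{eff}. Define
\[
H(t,i,w)=\min_{\mu\in\pb(U_0(t,i))}\big\{L_{t,i}(\mu)+Q^\mu w(i)\big\}.
\]

\begin{theorem}\label{t-first}
Assume $\mathrm{(H1)}$ and $\mathrm{(H2)}$. The equation
\begin{equation}\label{W}
W(t,i)=\int_t^TH\big(s,i,W(s,\cdot)\big)\d s
\end{equation}
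has a unique bounded solution. For every $i\in\S$,
\[
V_r(i)=V(0,i)+rW(0,i)+o(r)\qquad\text{as }r\to0 .
\]
\end{theorem}

\begin{proof}
Since $H$ is $2M$-Lipschitz in $w$, uniqueness follows from Gronwall's inequality. The function $w_r=(v_r-V)/r$ satisfies \eqref{W} with $H$ replaced by
\[
H_r(t,i,w)=\min_{\mu\in\pb(U)}\big\{r^{-1}A(t,i,\mu)+L_{t,i}(\mu)+Q^\mu w(i)\big\}.
\]
We have $H_r\le H$ and $|H_r|\le\|B\|+2M\|w\|$. For fixed $(t,i,w)$, a minimizer $\mu_r$ satisfies $A(t,i,\mu_r)=O(r)$. So all limit points of $\mu_r$ lie in $\pb(U_0(t,i))$, and Lemma \ref{l-cont} gives $H_r\to H$ pointwise. In particular, $H$ is measurable in $t$.

By \eqref{close}, the functions $w_r$ are uniformly bounded and uniformly Lipschitz in $t$. Every sequence $r\to0$ therefore has a subsequence along which $w_r$ converges pointwise to some bounded $W$. By \eqref{dini},
\[
|H_r(t,i,w_r(t))-H_r(t,i,W(t))|\le\sup_a|Q^a(w_r-W)(t,i)|\to0 .
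\]
Bounded convergence shows that $W$ solves \eqref{W}. By uniqueness, $w_r\to W$ as $r\to0$. Theorem \ref{t-main} completes the proof.
\end{proof}

Equation \eqref{W} is the counterpart, for delay, of the auxiliary equation in \cite{ZO}. If the optimal action $a$ is unique for every state and almost every time, it is linear, with source term $B_{t,i}(a,a)$. In the presence of ties, the infimum over patterns matters. The next result bounds what can be achieved without using them.

Let $U$ be finite, and let $|\cdot|$ be the $\ell^1$ norm on $\R^U$. Fix the initial state $i$. We call a family $\mu^r\in\Pi_r$ \emph{slow} if
\[
\E\int_0^T\!\int_{t-r}^t|\mu^r_t-\mu^r_s|\,\d s\,\d t=o(r).
\]
Let $W^\circ$ be the solution of \eqref{W} when $L_{t,i}(\mu)$ is replaced by $B_{t,i}(\mu,\mu)$.

\begin{proposition}\label{p-slow}
Assume $\mathrm{(H1)}$ and $\mathrm{(H2)}$, and let $U$ be finite. Every slow family satisfies
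\[
J(i,\mu^r)\ge V(0,i)+rW^\circ(0,i)+o(r).
\]
If $h$ is measurable and does not depend on $r$, then the family $\mu^r_t=h(t,Y_t)$ is slow.
\end{proposition}

\begin{proof}
Let $v_r^\circ$ solve \eqref{eff} with $B_{t,i}(\mu,\mu)$ in place of $L_{t,i}(\mu)$. It satisfies \eqref{close}. The proof of Theorem \ref{t-first} shows that $W^\circ$ is well defined and that $(v_r^\circ-V)/r\to W^\circ$. Since $G^{v_r^\circ}(t,j,\mu)+rB_{t,j}(\mu,\mu)\ge0$, Lemma \ref{l-delay} yields
\[
J(i,\mu^r)-v_r^\circ(0,i)\ge-\|B\|\,\E\int_0^T\!\int_{t-r}^t|\mu^r_t-\mu^r_s|\,\d s\,\d t-Cr^2 .
\]
This proves the first assertion.

For the second, let $S_0\subset\S$ be finite and $(t-r)^+\le s\le t$. Then
\[
\E|\mu^r_t-\mu^r_s|\le2Mr+2\p(Y_t\notin S_0)+\sum_{j\in S_0}|h(t,j)-h(s,j)| .
\]
The expected number of jumps is at most $MT$, and each series of rates converges uniformly in the action. Hence $\p(Y_t\notin S_0)$ is small for large $S_0$, uniformly in $t$, $r$ and the control. The last sum contributes $o(r)$ to the double integral, by continuity of translations in $L^1$.
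\end{proof}

\section{Explicit solutions of the cell problem}

\noindent Write
\[
\sigma(p)=\sqrt{p^2+(1-p)^2},\qquad \gamma_k=\sqrt{1+(k-1)^2}-(k-1).
\]
For indicator functions, the following inequality and the constant $\gamma_k$ go back to Antoniuk and Reiher \cite{AR}. We include a proof of the form that we need.

\begin{lemma}\label{l-AR}
Let $z:\R\to[0,1]$ be measurable and periodic with mean $p$. Then
\[
D(z):=\Big\langle\int_{x-1}^xz_y(1-z_x)\d y\Big\rangle\le1-\sigma(p).
\]
Equality holds if $z$ alternates between $1$ and $0$ on intervals of lengths $p/\sigma(p)$ and $(1-p)/\sigma(p)$.
\end{lemma}

\begin{proof}
The function $\Gamma(x,y)=x+y-\sqrt{x^2+y^2}$ is nonnegative, concave and positively homogeneous on $\R_+^2$. It is therefore superadditive and nondecreasing.

Fix $n\ge1$. In a binary word, call positions $k<l\le k+n$ a \emph{good pair} if they carry $1$ and $0$, in that order. We claim that a word with $x$ ones and $y$ zeros has at most $(n+1)\Gamma(x,y)$ good pairs. The proof is by induction on the length. If $x+y\le n+1$, the claim follows from $\Gamma(x,y)\ge xy/(x+y)$.

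Let the word be longer. Replacing $01$ by $10$ at positions $k,k+1$ changes the number of good pairs by
\[
1-\one\{\text{position $k+n+1$ carries }0\}-\one\{\text{position $k-n$ carries }1\},
\]
where an indicator is zero if its position lies outside the word. This is nonnegative for $k\le n$. So we may assume that the first $n+1$ letters are $1^a0^{n+1-a}$. If $a=0$ or $a=n+1$, the first letter belongs to no good pair, and we delete it.

Otherwise, the displayed change is nonpositive for $n+1\le k<n+a$. So we may also assume that, among those positions $n+1,\ldots,n+a$ that exist, the zeros come first. Let $a+b$ be the position of the last of these zeros. The word now begins with $1^a0^b$, and no good pair joins this prefix to the rest. Put $m=a+b-n-1$, so that $0\le m<\min(a,b)$. The number of good pairs in the prefix is
\[
ab-\frac{m(m+1)}2\le(n+1)(a+b)-\frac{a^2+b^2+(n+1)^2}2\le(n+1)\Gamma(a,b).
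\]
The induction hypothesis and superadditivity prove the claim.

Now take a random word of length $nN$ with independent letters, the $k$th being $1$ with probability $n\int_{(k-1)/n}^{k/n}z$. Take expectations in the claim, use the concavity of $\Gamma$, divide by $n^2$, and let $n\to\infty$. We obtain
\[
\int_0^N\!\int_{(x-1)^+}^xz_y(1-z_x)\d y\,\d x\le\Gamma\Big(\int_0^Nz,\int_0^N(1-z)\Big).
\]
Dividing by $N$ and letting $N\to\infty$ gives $D(z)\le\Gamma(p,1-p)=1-\sigma(p)$.

Finally, the stated lengths $a,b$ satisfy $a^2+b^2=1$, so $a,b\le1\le a+b$. One period contributes $ab-(a+b-1)^2/2=a+b-1$. Dividing by $a+b=1/\sigma(p)$ gives equality.
\end{proof}

\begin{theorem}\label{t-cell}
Let $B$ be a continuous kernel on $U\times U$.
\begin{itemize}
\item[$(i)$] Let $a\ne b$ and $\kappa=B(a,a)+B(b,b)-B(a,b)-B(b,a)$. Then
\begin{equation}\label{two}
L_B\big(p\delta_a+(1-p)\delta_b\big)=pB(a,a)+(1-p)B(b,b)-\kappa^+\big(1-\sigma(p)\big).
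\end{equation}
If $\kappa>0$, the infimum is attained by alternating $a$ and $b$ on intervals of lengths $p/\sigma(p)$ and $(1-p)/\sigma(p)$. If $\kappa\ne0$ and $0<p<1$, the constant pattern is not optimal.
\item[$(ii)$] Suppose that $B(a,b)=\omega+\kappa\one_{a=b}$ on a set $I$ of $k$ actions, with $\kappa\ge0$. Then
\[
\min_{\mu\in\pb(I)}L_B(\mu)=\omega+\gamma_k\kappa,\qquad \min_{\mu\in\pb(I)}B(\mu,\mu)=\omega+\kappa/k .
\]
The first minimum is attained by cycling through $I$ in slots of length $1/\sqrt{1+(k-1)^2}$.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ A pattern with the given mean has the form $z_x\delta_a+(1-z_x)\delta_b$ almost everywhere. In its energy, the pairs $(a,b)$ and $(b,a)$ each have weight $D(z)$. The pairs $(a,a)$ and $(b,b)$ have weights $p-D(z)$ and $1-p-D(z)$. Hence
\[
\mathscr E_B(u)=pB(a,a)+(1-p)B(b,b)-\kappa D(z).
\]
The maximum of $D$ is $1-\sigma(p)$ by Lemma \ref{l-AR}. Its infimum is $0$, as long pulses show. The constant pattern has $D=p(1-p)$. For $0<p<1$ this lies strictly between $0$ and $1-\sigma(p)=2p(1-p)/(1+\sigma(p))$.

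$(ii)$ Let $z^a_x=u_x(\{a\})$ have mean $p_a$. By Lemma \ref{l-AR} and the superadditivity of $\Gamma$,
\[
\mathscr E_B(u)=\omega+\kappa\sum_{a\in I}\big(p_a-D(z^a)\big)\ge\omega+\kappa\big(1-\Gamma(1,k-1)\big)=\omega+\gamma_k\kappa .
\]
For the cyclic pattern, every $z^a$ is the extremal function of Lemma \ref{l-AR} with $p=1/k$, so equality holds. The second formula follows from $\min\sum_ap_a^2=1/k$.
\end{proof}

By \eqref{two}, the equations \eqref{eff} and \eqref{W} are explicit in terms of $V$ for every model with two actions. We now turn to two common sources of lasting ties: symmetry and Lagrange multipliers.

\section{Routing with delayed queue lengths}

\noindent Consider $n\ge2$ queues with exponential service at rate $1$ and Poisson arrivals at rate $\lambda>0$. The state is $x\in\mathbb Z_+^n$, and action $a\in\{1,\ldots,n\}$ directs arrivals to queue $a$. The cost is $\E\int_0^T|\La_t|\d t$, where $|x|=\sum_lx_l$. Controls lie in $\Pi_r$, so the route is chosen without knowledge of the arrivals or departures of the last $r$ time units.

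Let $\iota(x)$ be the number of empty queues. Since $Q^a|\cdot|=\lambda-n+\iota$, every control started at $x$ satisfies
\[
\E\int_0^T|\La_t|\d t=T|x|+\tfrac12(\lambda-n)T^2+\E\int_0^T(T-t)\iota(\La_t)\d t .
\]
The problem is thus equivalent to one with $f=(T-t)\iota(x)$ and $g=0$, for which (H1) and (H2) hold. In this section $V$, $V_r$ and $J$ refer to the holding cost. The two undelayed value functions differ by $(T-t)|x|+\frac12(\lambda-n)(T-t)^2$, and both give
\[
A(t,x,b)=\lambda\Big(V(t,x+e_b)-\min_cV(t,x+e_c)\Big).
\]

Let $I(x)$ be the set of shortest queues and $k(x)$ its size. For $a\in I(x)$ put
\[
\kappa(t,x)=\lambda A(t,x+e_a,a),\qquad \omega(t,x)=\sum_{l:\,x_l>0}A(t,x-e_l,a).
\]
By symmetry, these do not depend on the choice of $a$. Let $Z$ be the undelayed chain started at $x$ in which arrivals join a shortest queue, with ties broken uniformly.

\begin{theorem}\label{t-jsq}
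Fix $T$ and the initial state $x$. Then $V_r(x)=V(0,x)+rW(0,x)+o(r)$ as $r\to0$, where
\begin{equation}\label{Wjsq}
W(0,x)=\E\int_0^T\big[\omega(t,Z_t)+\gamma_{k(Z_t)}\,\kappa(t,Z_t)\big]\d t .
\end{equation}
Let $h(\cdot,y)$ cycle through $I(y)$ in slots of length $r/\sqrt{1+(k(y)-1)^2}$. The control $h(t,Y_t)$ has cost $V(0,x)+rW(0,x)+O(r^2)$, and so is optimal to first order. Every slow family, and in particular every feedback rule that does not depend on $r$, satisfies
\[
\liminf_{r\to0}\frac{J(x,\mu^r)-V_r(x)}r\ge\E\int_0^T\Big(\frac1{k(Z_t)}-\gamma_{k(Z_t)}\Big)\kappa(t,Z_t)\d t>0 .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1.} We show that $U_0(t,x)=I(x)$ for $t<T$. The optimality of the shortest queue is due to Winston \cite{Wi}. We follow the usual value iteration argument, because we also need strict inequalities. With $M=\lambda+n$,
\begin{equation}\label{unif}
V(t,x)=\int_t^T\mathrm e^{-M(s-t)}\Big[|x|+\lambda\min_cV(s,x+e_c)+\sum_lV\big(s,(x-e_l)^+\big)\Big]\d s .
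\end{equation}
The right side is a contraction for the supremum distance. Since $V-(T-t)|x|$ is bounded, the iterates started at $(T-t)|x|$ converge to $V$.

Write $\Delta w(x)=w(x+e_b)-w(x+e_a)$. Consider the class of symmetric nondecreasing functions $w$ such that $\Delta w(x)\ge0$ whenever $x_a\le x_b$. We check that the bracket in \eqref{unif} preserves this class. Only the case $x_a<x_b$ of the last property needs proof.

The arrival term contributes a nonnegative difference, because $\Delta w(x+e_c)\ge0$ for every $c$. So does each departure term with $l\ne a,b$. The terms $l=a$ and $l=b$ together contribute
\[
\Delta w(x-e_b)+
\begin{cases}
\Delta w(x-e_a),&x_a\ge1,\\
w(x+e_b)-w(x),&x_a=0,
\end{cases}
\]
and each summand is nonnegative. Hence $V(t,\cdot)$ belongs to the class.

The term $|x|$ in \eqref{unif} makes $V(t,\cdot)$ strictly increasing for $t<T$. By the last display and induction on $x_a$, we get $\Delta V(t,x)>0$ whenever $x_a<x_b$ and $t<T$. Thus $U_0(t,x)=I(x)$. It also follows that $\kappa(t,x)>0$ when $k(x)\ge2$ and $t<T$.

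\textbf{Step 2.} If $a,b\in I(x)$ are distinct, then $b\in I(x+e_a)$. Therefore
\[
B_{t,x}(a,b)=\omega(t,x)+\kappa(t,x)\one_{a=b},\qquad a,b\in I(x).
\]
Define $W(t,x)$ as in \eqref{Wjsq}, starting at time $t$. This function is symmetric in $x$, so its backward equation can be written as
\begin{equation}\label{back}
-\partial_tW=\omega+\gamma_{k}\kappa+Q^aW\qquad\text{for every }a\in I(x).
\end{equation}
By Theorem \ref{t-cell}$(ii)$, $W$ solves \eqref{W}. In the same way, $W^\circ$ is given by \eqref{Wjsq} with $1/k$ in place of $\gamma_k$. Theorem \ref{t-first} and Proposition \ref{p-slow} give the expansion and the bound for slow families. That bound is positive, because $\gamma_k<1/k$ for $k\ge2$ and $\p(Z_t=0)>0$ for $t>0$.

\textbf{Step 3.} Apply \eqref{dynkin} and Lemma \ref{l-delay} to the equivalent bounded problem, with its value function plus $rW$ as the function $v$. By \eqref{back}, $G^v=-r(\omega+\gamma_k\kappa)$ on $I(x)$. For the cyclic control this gives
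\[
J(x,\mu)-V(0,x)-rW(0,x)=\E\int_0^T\kappa(t,Y_t)\,\zeta(t,Y_t)\d t+O(r^2),
\]
where
\[
\zeta(t,y)=\int_{t-r}^t\big(\one_{h(s,y)=h(t,y)}-\gamma_{k(y)}\big)\d s .
\]
The function $\zeta(\cdot,y)$ is bounded by $r$, has a period of at most $2r$, and has mean zero. Its primitive is therefore $O(r^2)$. Since $\kappa$ is bounded and Lipschitz in $t$, integration by parts shows that each sojourn of $Y$ contributes $O(r^2)$.
\end{proof}

The coefficient of the cost $\kappa$ of a tie is $\gamma_2=\sqrt2-1$ for two tied queues, and $\gamma_k\sim1/(2k)$ for many. Slow controls cannot bring it below $1/k$. The cyclic rule does not depend on $\lambda$ or $T$.

\section{Budget constraints}

\noindent Under one long-run budget constraint, the classical optimal policy is stationary and randomizes in at most one state \cite{BR}. The resulting tie survives perturbations of the model. We now determine how this randomization should be carried out under delay.

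Let $\S$ and $U$ be finite, and let the chain be irreducible under every stationary policy $h:\S\to\pb(U)$. Let $f(i,a)$ and $\psi(i,a)$ be independent of time. Fix an initial state and a budget $c$. For $\mu\in\Pi_r$ put $\bar f=T^{-1}\E\int_0^Tf(\La_t,\mu_t)\d t$, and define $\bar\psi$ likewise. A control is feasible if $\bar\psi\le c$, and we set
\[
\rho_{r,T}=\inf\{\bar f:\mu\in\Pi_r,\ \bar\psi\le c\}.
\]
We assume that the undelayed long-run problem has a binding constraint and is nondegenerate, in the following sense.
\begin{itemize}
\item[(H3)] There are $\lambda>0$, $\eta\in\R$ and $v:\S\to\R$ such that $A:=f+\lambda\psi+Q^av-\eta\ge0$. In one state $i_*$, the function $A$ vanishes for exactly two actions $a_*,b_*$. In every other state $i$, it vanishes for exactly one action $a_i$. Let $h^p$ use $p\delta_{a_*}+(1-p)\delta_{b_*}$ at $i_*$ and $a_i$ elsewhere. The stationary mean $\Psi(p)$ of $\psi$ under $h^p$ satisfies $\Psi(0)<c<\Psi(1)$.
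\end{itemize}

Normalize the invariant measure of $h^p$ to have mass $1$ at $i_*$. By the balance equations, its other masses are affine in $p$. So $\Psi$ is a ratio of affine functions, and $\Psi'>0$ on $[0,1]$. Let $p_*$ solve $\Psi(p_*)=c$, put $h^*=h^{p_*}$, and let $\pi$ be the invariant law of $h^*$.

Put $\rho=\eta-\lambda c$. Without delay, the stationary means of any stationary policy satisfy
\[
\bar f=\rho+\bar A+\lambda(c-\bar\psi).
\]
Hence $h^*$ is the only optimal feasible stationary policy, and its cost is $\rho$.

Define $B_i$ and $L_i$ from this $A$ by \eqref{B} and \eqref{L}. Let $\kappa$ be the coefficient in Theorem \ref{t-cell}$(i)$ for the kernel $B_{i_*}$ and the actions $a_*,b_*$. Set
\[
\chi=\sum_i\pi_iL_i(h^*_i),\qquad \chi^\circ=\sum_i\pi_iB_i(h^*_i,h^*_i).
\]
By \eqref{two},
\[
\chi^\circ-\chi=\pi_{i_*}\big[\kappa^+(1-\sigma(p_*))-\kappa\,p_*(1-p_*)\big],
\]
which is positive whenever $\kappa\ne0$.

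\begin{theorem}\label{t-budget}
Assume $\mathrm{(H3)}$ in the finite irreducible model above. There is a constant $C$, depending only on the model, such that for all small $r$ and large $T$,
\[
|\rho_{r,T}-\rho-r\chi|\le C(r^2+T^{-1}).
\]
If $\kappa>0$, this accuracy is attained by a feasible nonrandomized feedback control. It uses $a_i$ when $Y_t=i\ne i_*$. When $Y_t=i_*$, it follows a periodic clock that alternates $a_*$ and $b_*$ with pulse lengths satisfying $\ell_a^2+\ell_b^2=r^2$.

Feasible stationary controls, even if chosen in dependence on $r$ and $T$, satisfy $\bar f\ge\rho+r\chi^\circ+o(r)$ as $r\to0$ and $rT\to\infty$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} We correct the multiplier to first order. Define $\theta$ on the $|\S|+1$ pairs where $A$ vanishes, as follows. For $i\ne i_*$, put $\theta(i,a_i)=B_i(a_i,a_i)$. At $i_*$, let $p\mapsto\theta(i_*,h^p_{i_*})$ be the tangent at $p_*$ to the smooth convex function $p\mapsto L_{i_*}(h^p_{i_*})$.

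We claim that there are $\lambda_1$, $\eta_1$ and $w$ such that
\begin{equation}\label{lin}
\lambda_1\psi+Q^aw-\eta_1=-\theta\qquad\text{on }\{A=0\}.
\end{equation}
For the homogeneous system, averaging under $h^0$ and $h^1$ gives $\lambda_1\Psi(0)=\eta_1=\lambda_1\Psi(1)$. So $\lambda_1=\eta_1=0$ and $w$ is constant. The system has $|\S|+2$ unknowns, $|\S|+1$ equations and a one-dimensional kernel, and is therefore solvable. Averaging \eqref{lin} under $h^*$ gives $\eta_1-\lambda_1c=\chi$.

Let $\lambda_r=\lambda+r\lambda_1$, which is positive for small $r$, and put
\[
G=A+r(\lambda_1\psi+Q^aw-\eta_1)=f-\rho-r\chi+\lambda_r(\psi-c)+Q^a(v+rw).
\]
For $T\ge1$, Dynkin's formula and Lemma \ref{l-delay} give
\begin{equation}\label{lag}
\begin{split}
&\bar f-\rho-r\chi+\lambda_r(\bar\psi-c)\\
&\qquad=\frac1T\,\E\int_0^T\Big[G(Y_t,\mu_t)+\int_{t-r}^tB_{Y_t}(\mu_s,\mu_t)\d s\Big]\d t+O(r^2+T^{-1}).
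\end{split}
\end{equation}

\textbf{Step 2.} For small $r$,
\begin{equation}\label{pos}
G(i,\mu)+rL_i(\mu)\ge0\qquad\text{for all $i$ and $\mu$}.
\end{equation}
Indeed, if $\mu$ is carried by the zeros of $A(i,\cdot)$, the left side equals $r(L_i(\mu)-\theta(i,\mu))\ge0$. If $\mu$ has mass $\veps$ elsewhere, move that mass to a zero. This lowers $A(i,\mu)$ by at least a fixed positive multiple of $\veps$. By Lemma \ref{l-cont}, it changes the other terms by $O(r\veps)$.

By \eqref{pos} and Lemma \ref{l-cell}, each sojourn of $Y$ contributes at least $-Cr^2$ to the integral in \eqref{lag}. Hence every feasible control has $\bar f\ge\rho+r\chi-C(r^2+T^{-1})$.

\textbf{Step 3.} For $p\in[0,1]$, let $\mu^p$ be the feedback control that uses $a_i$ when $Y_t=i\ne i_*$. When $Y_t=i_*$, it uses $a_*$ during the first fraction $p$ of each clock period and $b_*$ during the rest. The period is $r/\sigma(p)$ if $\kappa>0$, and $1$ if $\kappa\le0$.

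As $p'\to p$, the controls $\mu^{p'}$ and $\mu^p$ agree outside a deterministic set of times whose measure tends to zero. Since the rates are bounded, $\bar\psi(\mu^p)$ is continuous in $p$. If $\kappa>0$ or $p\in\{0,1\}$, then
\begin{equation}\label{psi}
\bar\psi(\mu^p)=\Psi(p)+O(r+T^{-1}).
\end{equation}
To see this, solve the Poisson equation for $h^p$. It gives functions $\varphi^p$, bounded uniformly in $p$, such that $\xi=\psi+Q^a\varphi^p-\Psi(p)$ satisfies $\xi(i,h^p_i)=0$ for all $i$. By Dynkin's formula and $\p(\La_t\ne Y_t)\le Mr$,
\[
\bar\psi(\mu^p)-\Psi(p)=\frac1T\,\E\int_0^T\xi(Y_t,\mu^p_t)\d t+O(r+T^{-1}).
\]
Each sojourn contributes $O(r)$ to the integral, which proves \eqref{psi}.

For small $r$ and large $T$, the intermediate value theorem now gives $p$ with $\bar\psi(\mu^p)=c$. If $\kappa>0$, then \eqref{psi} also gives $|p-p_*|\le C(r+T^{-1})$.

Apply \eqref{lag} to $\mu^p$, in the feedback form of Lemma \ref{l-delay}. The integrand vanishes when $Y_t\ne i_*$, and is $O(r)$ when $Y_t=i_*$. If $\kappa>0$, the integrand at $i_*$ is periodic, with period $O(r)$ and mean
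\[
r\big(L_{i_*}(h^p_{i_*})-\theta(i_*,h^p_{i_*})\big)=O(r|p-p_*|^2).
\]
A sojourn $I$ thus contributes $O(r^2+r|p-p_*|^2|I|)$. If $\kappa\le0$, then $\theta(i_*,a)=B_{i_*}(a,a)$ for both tied actions. The integrand then vanishes unless the clock switches during $[t-r,t]$, and such times have measure $O(rT)$. In both cases $\bar f(\mu^p)\le\rho+r\chi+C(r^2+T^{-1})$.

\textbf{Step 4.} Let $h(Y_t)$ be feasible, and let $\nu_i$ be the expected fraction of time that $Y$ spends at $i$. By \eqref{lag} and \eqref{pos},
\[
\bar f-\rho-r\chi\ge r\sum_i\nu_i\big(B_i(h_i,h_i)-L_i(h_i)\big)-C(r^2+T^{-1}).
\]
Take any sequence with $r\to0$ and $rT\to\infty$, and pass to a subsequence along which $h\to h^\infty$ and $\nu\to\nu^\infty$. Dynkin's formula shows that $\nu^\infty$ is the invariant law of $h^\infty$. So $h^\infty$ is feasible for the undelayed long-run problem. If $h^\infty\ne h^*$, then $\bar f$ has a limit larger than $\rho$. If $h^\infty=h^*$, the sum above tends to $\chi^\circ-\chi$. In either case $\liminf(\bar f-\rho)/r\ge\chi^\circ$.
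\end{proof}

\begin{example}
Let $\S=\{1,2\}$, $U=\{0,1\}$, $q_{12}(a)=1+a$ and $q_{21}(a)=1$. Take $\psi(i,a)=a$, $f(1,a)=-a$, $f(2,a)=0$ and $c=1/5$. Then $\mathrm{(H3)}$ holds with $\lambda=1$, $v=0$, $\eta=0$ and $\Psi(p)=p/(2+p)$. We find
\[
p_*=\tfrac12,\qquad B_1(a,b)=(1+a)b,\qquad \kappa=1,\qquad \chi=\tfrac{\sqrt2}5<\tfrac3{10}=\chi^\circ .
\]
\end{example}

The equalities in (H3) form a linear system with the same matrix as \eqref{lin}. Its solution, with $v$ normalized, depends continuously on the data, and the remaining conditions are strict inequalities. So (H3) and $\kappa>0$ hold on a nonempty open set of models. On this set, oscillation on the time scale of the delay beats every feasible stationary control at first order.

\section*{Appendix}

We show that the exponent in Theorem \ref{t-main} is optimal. The models depend on $r$, while $M$, $K$ and $T$ stay fixed.

Let $n$ be a multiple of $6$, and put $r=n^{-3}$ and $\phi(t)=n^{-4}\sin(2\pi n^2t)$. Take $\S=\{-1,0,1\}$, $U=\{-1,1\}$, $T=1$ and $g=0$. The states $\pm1$ are absorbing. In state $0$, action $a$ causes a jump to state $a$ at rate $1$. The costs are
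\[
f(t,0,a)=a\phi(t),\qquad f(t,j,a)=\one_{a\ne j}\quad(j=\pm1).
\]
Then (H1) and (H2) hold with $M=1$ and $K=4\pi^2$.

We have $V(t,\pm1)=0$, and so
\[
A(t,0,a)=a\phi(t)+|\phi(t)|,\qquad B_{t,0}(a,b)=\one_{a\ne b}-A(t,0,b),\qquad B_{t,\pm1}=0 .
\]
Thus $L_{t,0}(\mu)\ge-A(t,0,\mu)$, with equality for Dirac measures. It follows that $\min_\mu(A+rL)=0$ in every state, which means that $v_r=V$.

Let $\mu\in\Pi_r$, and let $z_t\in[-1,1]$ be the mean of $\mu_t$ on the path that stays at $0$. The jump time is exponential with rate $1$. If it equals $s$, the new state has mean $z_s$, and the control still has mean $z_t$ for $t<s+r$. By \eqref{dynkin} and $A\ge0$,
\[
\mathrm e\,\big(J(0,\mu)-V(0,0)\big)\ge\int_0^1\big(z_t\phi(t)+|\phi(t)|\big)\d t+\iint_{0<s<t<(s+r)\wedge1}\frac{1-z_sz_t}2\,\d s\,\d t .
\]
Divide $[0,1]$ into blocks of length $r/2$, and let $m_k$ be the mean of $z$ on the $k$th block. Since $1-m_km_{k+1}\ge|m_{k+1}-m_k|$, the double integral is at least
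\[
\frac{r^2}8\sum_k|m_{k+1}-m_k| .
\]

Each of the $n^2$ periods of $\phi$ contains an interval $I_+$ on which $\phi\ge n^{-4}/2$ and an interval $I_-$ on which $\phi\le-n^{-4}/2$. Both have length $n^{-2}/3$ and are unions of blocks.

If the mean of $z$ is at least $-1/2$ on $I_+$, or at most $1/2$ on $I_-$, this period contributes at least $n^{-6}/12$ to the first integral. Otherwise $m_k$ varies by at least $1$ within the period, which contributes at least $r^2/8=n^{-6}/8$ to the double integral. Summing over the periods and taking the infimum over $\mu$, we obtain
\[
V_r(0)-v_r(0,0)\ge\frac{n^{-4}}{12\,\mathrm e}=\frac{r^{4/3}}{12\,\mathrm e}.
\]
This completes the proof of Theorem \ref{t-main}.

\begin{thebibliography}{99}

\bibitem{AN} E. Altman, P. Nain, Closed-loop control with delayed information, ACM SIGMETRICS Perform. Eval. Rev. 20 (1992) 193--204.

\bibitem{AR} S. Antoniuk, C. Reiher, Sets and partitions minimising small differences, arXiv:2410.23868.

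\bibitem{BR} F.J. Beutler, K.W. Ross, Optimal policies for controlled Markov chains with a constraint, J. Math. Anal. Appl. 112 (1985) 236--252.

\bibitem{DDM} E. Derman, G. Dalal, S. Mannor, Acting in delayed environments with non-stationary Markov policies, arXiv:2101.11992.

\bibitem{GH} X. Guo, O. Hern\'andez-Lerma, Continuous-Time Markov Decision Processes: Theory and Applications, Springer, 2009.

\bibitem{GHH} X. Guo, X. Huang, Y. Huang, Finite-horizon optimality for continuous-time Markov decision processes with unbounded transition rates, Adv. Appl. Probab. 47 (2015) 1064--1087.

\bibitem{Ja} J. Jacod, Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales, Z. Wahrsch. Verw. Gebiete 31 (1975) 235--253.

\bibitem{KE} K.V. Katsikopoulos, S.E. Engelbrecht, Markov decision processes with delays and asynchronous cost collection, IEEE Trans. Automat. Control 48 (2003) 568--574.

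\bibitem{KK} J. Kuri, A. Kumar, Optimal control of arrivals to queues with delayed queue length information, IEEE Trans. Automat. Control 40 (1995) 1444--1450.

\bibitem{LS} Z.-W. Liao, J. Shao, Viscosity solutions approach to finite-horizon continuous-time Markov decision process, arXiv:2003.13982.

\bibitem{LPV} P.-L. Lions, G. Papanicolaou, S.R.S. Varadhan, Homogenization of Hamilton--Jacobi equations, unpublished manuscript, 1987.

\bibitem{LMBR} P. Liotet, D. Maran, L. Bisi, M. Restelli, Delayed reinforcement learning by imitation, arXiv:2205.05569.

\bibitem{Li} D. Lipshutz, Open problem---Load balancing using delayed information, Stoch. Syst. 9 (2019) 305--306.

\bibitem{Mi} M. Mitzenmacher, How useful is old information?, IEEE Trans. Parallel Distrib. Syst. 11 (2000) 6--20.

\bibitem{Pl} S.R. Pliska, Controlled jump processes, Stochastic Process. Appl. 3 (1975) 259--282.

\bibitem{SZ} Y.F. Saporito, J. Zhang, Stochastic control with delayed information and related nonlinear master equation, SIAM J. Control Optim. 57 (2019) 693--717.

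\bibitem{Wi} W. Winston, Optimality of the shortest line discipline, J. Appl. Probab. 14 (1977) 181--189.

\bibitem{ZO} T. Zhong, Y. Ouyang, The optimal cost of holding actions fixed in jump control, arXiv:2605.24878.

\end{thebibliography}

\end{document}
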